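# Allocating Individuals with a Static Scoring Rule: Large-Market Limits and the Market Size They Require

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a waiting list with Poisson arrivals in which each resource, of one of $J$ types, goes to the waiting recipient who scores highest for it. The recipient population is arbitrary. Scores stay fixed while recipients wait, and ties are broken by a lottery number drawn at registration. We show that every such rule has a large-market limit, which does not depend on the distribution of patience and serves exactly those recipients who clear one of $J$ cutoffs. We then ask how large a market must be to resemble its limit, measuring its size $n$ by the number of arrivals per mean patience time. To predict *who is served*, $n$ of order $J$ suffices. To predict *who receives which resource*, $n$ of order $J\operatorname{polylog}J$ suffices on average over the level of supply. Both bounds are uniform over populations and rules, and their dependence on $J$ is optimal up to logarithms. The averaging cannot be removed: in a balanced market, a two-term "local first" rule allocates every resource locally in the limit, but only a vanishing fraction locally when $n=\exp(o(\sqrt J))$. Finally, for a fixed number of properties, an uncertain supply level and a sufficiently large market, we give a polynomial-time additive approximation scheme for the best linear scoring rule in the stochastic system.

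## 1. Introduction

Organs and public housing are commonly allocated by points. An authority publishes a *scoring rule*, and each arriving resource goes to the waiting recipient with the highest score. To choose the rule, the authority must predict the allocation it will produce. The usual tools are a fluid model or a simulation of a smaller market, and both presume that a large market behaves like its limit.

Gilmour, Jaillet, and Trichakis (n.d.) develop such a fluid model. They assume finitely many recipient types whose queues are never exhausted, so that each resource type flows to its top-scoring recipient type. They also show that a rule optimized in this model can fail when individuals vary slightly within their types. Lacking a tractable description of the allocation of individuals, they optimize a surrogate for it.

The obstacle is that individual variation makes the top of the list short. High-scoring recipients are served quickly, so the destination of a resource depends on which few of them happen to be present. Each resource type ranks these recipients differently, and one extra arrival can displace a long chain of later matches. This randomness persists as the market grows.

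This paper asks whether the allocation of individuals has a limit, how large the market must be for that limit to be accurate, and whether a scoring rule can be optimized for it.

### 1.1. Contributions

Section 2 introduces the model. It allows any population of recipients and makes no scarcity assumption. It requires Poisson arrivals, finitely many resource types, and scores that do not change during the wait.

Section 3 shows that the allocation converges to a limit that is insensitive to patience and selects recipients by cutoffs. The error in predicting who is served is $O((J/n)^{1/8})$ at every level of supply.

Section 4 contains the two main results. The error in predicting individual matches, averaged over the supply level, is $O((J/n)^{1/32}\ln(en))$ with an absolute constant. At a single supply level, however, this error can remain above $1/2$ until $n$ is exponential in $\sqrt J$.

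Section 5 uses the upper bounds to optimize linear rules with $K$ properties. When supply is uncertain, a sample whose size is nearly linear in $KJ$ evaluates all such rules in all sufficiently large markets at once. For fixed $K$, a near-optimal rule can then be found in polynomial time. Proofs are in the appendices.

### 1.2. Related Literature

Bertsimas, Farias, and Trichakis (2013) design kidney point systems from data, and Ding, McCormick, and Nagarajan (2021) analyze a finite-type fluid model whose scores grow with waiting time. Our question, and the term *discrepancy*, come from Section 5 of Gilmour et al. (n.d.).

Systems with a single priority order are well understood. Atar, Kaspi, and Shimkin (2014) prove fluid limits with abandonment. Threshold behavior with a continuum of priorities appears in Formentin and Swart (2016) and Dong and Ibrahim (2021), and Okada (2026) optimizes priority lists for one organ type. With several competing orders, the recipients above a given score no longer form a queue that can be analyzed on its own.

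For several resource types, Perry and Whitt (2013) and Moyal and Perry (2017) derive fluid limits of particular finite-type systems by averaging over their short queues. Aveklouris, DeValve, Stock, and Ward (2025) and He, Wei, and Xu (2026) construct policies that approach a fluid benchmark. Arnosti, Niazadeh, Nuti, and Simon (2026) construct a static priority policy that earns half of the omniscient reward at any market size. These last three papers analyze policies built for the purpose, whereas optimizing over a prescribed class of rules requires an estimate that holds for every rule. We know of no earlier estimate of this kind for competing priority orders, or of an earlier superpolynomial lower bound on the market size they require.

Two results on static matching are close in spirit. Azevedo and Leshno (2016) obtain cutoffs and uniqueness for generic capacities, and Ashlagi, Kanoria, and Leshno (2017) show that exactly balanced markets are exceptional.

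The proofs borrow the backward construction of Loynes (1962), the non-expansiveness of priority matching (see Moyal & Perry, 2017), second-class particles (see Liggett, 1999), and sprinkling from random graph theory (Ajtai, Komlós, & Szemerédi, 1982). The sampling argument follows the approach of Gupta and Roughgarden (2017).

## 2. Allocating Individuals with a Scoring Rule

This section describes the stochastic system and the allocation that will turn out to be its limit.

### 2.1. Stochastic Model

Each recipient has a record $a$ in a standard Borel space $\mathcal A$, and we use $a$ for the individual as well. Recipients arrive as a Poisson process whose intensity per unit time is a measure $\lambda$ on $\mathcal A$. Resources of type $j\in[J]$ arrive as independent Poisson processes of rate $\sigma\mu_j$, where $\mu_j>0$ and $\sigma\in[0,1]$ is the *supply level*. The unit of time is chosen so that

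$$\lambda(\mathcal A)\le 1,\qquad \sum_{j=1}^J\mu_j\le 1 .$$

Recipient $a$ has score $s_j(a)\in\mathbb R\cup\{-\infty\}$ for type $j$, where $-\infty$ means that she is ineligible. An arriving resource *serves* the eligible waiting recipient with the highest score, and is discarded if there is none.

**Assumption 1** (Static Scores). *Scores are measurable functions of the record alone, and $\lambda\{a:s_j(a)=c\}=0$ for all $j$ and all $c\in\mathbb R$.*

Rules with ties are covered if the record includes an independent uniform lottery number that breaks them. It suffices to replace each score by its quantile in the resulting lexicographic order.

A recipient abandons the list if her patience expires before she is served. Patience times are independent marks whose law may depend on the record.

**Assumption 2** (Market Size). *Patience has finite mean over the population, and for some $n\ge1$,*

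$$\mathbb P(\text{patience}>t\mid a)\ge e^{-t/n}\qquad\forall t\ge0,\ a\in\mathcal A .$$

We then say that the market has *size at least $n$*. In the *standard market of size $n$*, all patience times are exponential with mean $n$. Up to the unit of time, increasing $n$ is the same as scaling up the arrival rates with patience held fixed.

All markets run in steady state on the time axis $\mathbb R$. This is well defined because, arbitrarily far in the past, there are times by which the patience of every earlier arrival has expired. The *rate* of a class of recipients, resources or pairs is their expected number per unit time.

### 2.2. The Limit Allocation

Open an empty list at time $-T$, and let nobody abandon. Call this the *$T$-list*, and let $D^T(a)\le\infty$ be the time at which $a$ leaves it. Opening earlier only adds competitors, so $D^T(a)$ is nondecreasing in $T$ (Lemma 1 in Appendix A).

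**Definition 1** (Limit Allocation). *Let $D_\infty(a)=\lim_{T\to\infty}D^T(a)$. If $D_\infty(a)<\infty$, the limit allocation pairs $a$ with the resource arriving at that time. Otherwise $a$ is not served.*

Resource arrival times are discrete, so each such pair is matched in the $T$-list for all large $T$. The limit allocation is therefore a matching. Its definition does not involve patience.

**Definition 2** (Discrepancies). *Run a market and the limit allocation on the same arrivals. The match discrepancy $d(\sigma)$ is the rate of resources whose outcome (an individual recipient, or discard) differs between the two. The service discrepancy $u(\sigma)$ is the rate of recipients served in exactly one of them. We write $d_n(\sigma)$ for the match discrepancy of the standard market of size $n$.*

If a match earns a reward $r_j(a)\in[0,1]$, the reward rates of the market and the limit differ by at most $d(\sigma)$. If the reward depends only on the recipient, they differ by at most $u(\sigma)$.

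Throughout, $C$ denotes an absolute constant that may change from line to line.

## 3. Who Is Served

The first result establishes the limit and describes the recipients it serves. A proof is in Appendix B.

**Theorem 1** (Large-Market Limit). *Under Assumptions 1 and 2, the following hold for every $\sigma\in[0,1]$.*

*(a) Every market of size at least $n$ has $d(\sigma)\le d_n(\sigma)$, and $d_n(\sigma)\to0$ as $n\to\infty$.*

*(b) There are deterministic cutoffs $c_1^*,\dots,c_J^*\in[-\infty,\infty]$ such that, almost surely, a recipient $a$ is served in the limit if and only if $s_j(a)>c_j^*$ for some $j$.*

*(c) Every market of size at least $n$ has $u(\sigma)\le C(J/n)^{1/8}$. For $t\ge1$, the recipients served in the limit after waiting more than $t$ have rate at most $C(J/t)^{1/8}$.*

In a large market, a static rule thus splits the population into two groups. Most of those above a cutoff are served within $O(J)$ units of time, however long the list is. Almost all of the others abandon.

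The cutoffs do not say which resource goes to a recipient who clears several of them, and part (a) gives no rate. The next section addresses this.

## 4. Who Receives Which Resource

### 4.1. Typical Supply Levels

**Theorem 2** (Uniform Discrepancy Bound). *For every population and scoring rule satisfying Assumption 1, and every $n\ge1$,*

$$\int_0^1 d_n(\sigma)\,d\sigma\le C\left(\frac Jn\right)^{1/32}\ln(en).$$

A proof is in Appendix C. To interpret the bound, let $\varepsilon,\eta\in(0,1]$ and suppose that $\sigma$ is drawn once from a density bounded by $1/\eta$. For example, it may be uniform on an interval of length $\eta$. By Theorems 1(a) and 2, the expected match discrepancy is at most $\varepsilon$ in every market of size at least

$$n_0(\varepsilon,\eta)=J\left(\frac{C}{\varepsilon\eta}\ln\frac{eJ}{\varepsilon\eta}\right)^{32}.\tag{1}$$

This size does not depend on the number of recipient types, the dimension of the records, the gaps between scores, or the smallest arrival rate. Example 1 shows that the factor $J$ is needed.

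**Example 1.** Take $J$ regions, each with recipient rate $1/J$ and $\mu_j=1/J$, and let recipients be eligible only in their own region. In the $T$-list each region is an M/M/1 queue with load at least one, so it is empty at time $0$ with probability tending to zero. The limit therefore allocates every resource (see Appendix B). In the standard market, a recipient sees a local resource before abandoning with probability at most $\sigma n/J$. Both discrepancies are thus at least $\sigma(1-n/J)$.

The proof of Theorem 2 trades patience for supply. Doubling patience keeps extra recipients on the list, and any one of them may start a long chain of displaced matches. We do not bound the length of these chains. We instead withhold a small random fraction of the resources, so that each step of a chain has a chance of ending it. This places the limit, up to a small error, between two markets of size $n$ with nearly equal supply. A separate argument shows that these two markets nearly agree at most supply levels.

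### 4.2. Exceptional Supply Levels

The average over $\sigma$ is necessary, even for a very simple rule.

**Definition 3** (Local-First Market). *There are $J$ regions and $\sigma=1$. Recipients and resources each arrive at rate $1/J$ in every region. The score of a recipient from region $i$ for a resource from region $j$ is*

$$J\cdot\mathbf 1\{i=j\}-i,$$

*with ties broken by lottery number.*

A resource stays in its region if anyone is waiting there. Otherwise it goes to the first nonempty region on a common list. Local demand covers local supply, and the fluid allocation of Gilmour et al. (n.d.) sends every resource to its own region.

**Theorem 3** (Exponentially Large Markets). *In the local-first market, the limit allocation almost surely allocates every resource locally. In the standard market of size $n\ge1$, the fraction of resources allocated locally is at most $15\ln(en)/\sqrt J$. Consequently,*

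$$d_n(1)\ge 1-\frac{15\ln(en)}{\sqrt J}.$$

A proof is in Appendix D. The fluid prediction is correct in the limit, but it is wrong about at least half of the resources whenever $n\le\exp(\sqrt J/30-1)$.

The intuition is that overflows add up while fluctuations partly cancel. Over a period with $t$ arrivals per region, $B$ regions with short queues export about $B\sqrt t$ resources. The total queue of the regions ahead of them on the common list fluctuates by only about $\sqrt{Jt}$. A block of $B\approx4\sqrt J$ regions therefore shrinks the queues ahead of it by a constant factor. These queues then overflow more often, and the effect compounds over about $\sqrt J/4$ blocks.

## 5. Optimizing the Scoring Rule

Let $\mathbf f_j(a)\in\mathbb R^K$ be the properties relating $a$ to type $j$. Eligibility is fixed, eligible pairs have score $\mathbf w^\intercal\mathbf f_j(a)$, and lottery numbers break ties. For rewards $r_j(a)\in[0,1]$, let $R(\mathbf w)$ be the steady-state reward rate of the stochastic market, averaged over the supply level.

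**Problem 1** (Individual Allocation Optimization).

$$\sup_{\mathbf w\in\mathbb R^K}R(\mathbf w).$$

Suppose the authority knows the arrival rates and can sample records and supply levels. It does not need the patience distribution. Set $n_0=n_0(\varepsilon/8,\eta)$ and $T=n_0\ln(4n_0/\varepsilon)$. Draw $N$ independent histories on $[-T,0]$, each consisting of a supply level, arrivals, and exponential patience times of mean $n_0$.

For a rule $\mathbf w$, run each history from an empty list, and let $a_j$ be the top eligible recipient for type $j$ at time $0$. Record

$$X(\mathbf w)=\sigma\sum_{j=1}^J\mu_j\,r_j(a_j),$$

where a term is zero if $a_j$ does not exist. Let $\hat R(\mathbf w)$ be the average of $X(\mathbf w)$ over the histories.

**Theorem 4** (Approximation Scheme). *Let $\varepsilon,\eta,\zeta\in(0,1]$, and let the supply level have a density bounded by $1/\eta$. Take*

$$N=\left\lceil C\varepsilon^{-2}\left(K\ln\frac{eKJ}{\varepsilon\eta}+\ln\frac1\zeta\right)\right\rceil .$$

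*With probability at least $1-\zeta$, the bound $|\hat R(\mathbf w)-R(\mathbf w)|\le\varepsilon$ holds for all $\mathbf w$ and all markets of size at least $n_0$. A maximizer of $\hat R$ is then within $2\varepsilon$ of optimal for Problem 1 in each of these markets.*

*For fixed $K$ and rational data, a maximizer can be found in expected time polynomial in $J$, $1/\varepsilon$, $1/\eta$, $\ln(1/\zeta)$ and the bit length of the data.*

*If rewards depend only on the recipient, the same conclusions hold for any law of $\sigma$, including a fixed value, with $n_0=CJ/\varepsilon^8$ and with $\eta=1$ in the formula for $N$.*

A proof is in Appendix E.

Because the estimate is uniform in $\mathbf w$, it also handles ex-post fairness constraints on the rates of finitely many $[0,1]$-valued match attributes. Apply the theorem to each attribute, and maximize $\hat R$ subject to the estimated constraints relaxed by $\varepsilon$. Suppose all the estimates are accurate and some rule is feasible. Then the chosen rule violates each constraint by at most $2\varepsilon$, and its reward is at most $2\varepsilon$ below that of any feasible rule.

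## 6. Discussion and Conclusions

For static priority rules, the reliability of a large-market model depends on what it is asked to predict. Who is served can be predicted once the market is a large multiple of the number of resource types. Who receives which resource can be predicted at nearly the same size for most supply levels, but can require an exponentially larger market at particular ones. An authority should therefore evaluate a rule over a range of supply levels.

The results have several limitations. Errors are additive, on the scale of the total arrival rate. The exponents $1/8$ and $1/32$ are not optimized, so the bounds identify the dependence on $J$ but do not give practical sample sizes. Waiting-time points, weighted lotteries and a continuum of resource types are not covered. Finally, Theorem 3 has no matching upper bound: we do not know whether a market size depending only on $J$ and $\varepsilon$ ensures $d_n(\sigma)\le\varepsilon$ at every supply level.

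## A. Comparing Waiting Lists

We construct all lists on one probability space.

- *Potential resources* of type $j$ arrive at rate $\mu_j$ with independent uniform marks in $[0,1]$. At supply $\sigma$, those with mark at most $\sigma$ are present.
- Each recipient carries an independent unit-rate Poisson process on $(0,\infty)^2$, her *clock*. For a function $q$ on $\mathcal A$ that is bounded above and away from zero, $\tau_q$ is the least $t$ such that her clock has a point $(t,y)$ with $y\le q(a)$.

Thus $\tau_q$ is exponential with rate $q(a)$ and is nonincreasing in $q$. Let $L(q,\sigma)$ be the steady-state list with patience $\tau_q$ and supply $\sigma$. Write $m(q,\sigma)$ for its match rate and $D(q,\sigma)$ for a recipient's departure time. Write $Y_j(q,\sigma)$ for the top score for type $j$ at a fixed time, with value $-\infty$ if nobody is eligible.

We use Little's law and the fact that Poisson arrivals see time averages (PASTA). We also use the fact that a one-to-one correspondence commuting with time shifts preserves rates. Almost surely, no patience time expires exactly when a resource arrives.

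**Lemma 1** (Monotonicity). *Let two lists have the same recipient arrivals, with $L\subseteq L'$ at some time. Suppose each recipient is at least as patient in $L'$, and every resource present for $L'$ is present for $L$. Then $L\subseteq L'$ at all later times. If patience and resources are identical, $|L'\setminus L|$ never increases.*

*Proof.* Only a resource common to both lists needs checking. If it takes from $L'$ a member of $L$, it takes the same recipient from $L$. If it takes nobody from $L'$, it takes nobody from $L$. Otherwise it removes one member of $L'\setminus L$, and its choice from $L$, if any, joins that set. □

For $q'\le q$, call a recipient *late* if she is served in $L(q',\sigma)$ after waiting longer than $\tau_q$. Let $\beta(q,q',\sigma)$ be the rate of late recipients.

**Lemma 2** (Late Recipients). *Let $q'\le q\le2q'$, $p\in(0,1)$ and $M>0$. Suppose $c_j\in[-\infty,\infty)$ satisfies $\mathbb P(Y_j(q',\sigma)\le c_j)\ge p$ for each $j$. Put*

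$$\rho(a)=\sum_j\mu_j\mathbf 1\{s_j(a)>c_j\},\qquad \mathcal H=\{a:\rho(a)\ge Mq'(a)\}.$$

*Then the late recipients with records in $\mathcal H$ have rate at most $\sqrt{2/(pM)}$.*

*Proof.* Let $\psi=q'/\rho$ on $\mathcal H$ and $\psi=0$ elsewhere. Let $L$ be the list $L(q',\sigma)$ at time $0$, and define

$$F_j=\sum_{a\in L}\psi(a)\mathbf 1\{s_j(a)>c_j\}.$$

These variables are square integrable, since $\psi\le1/M$ and $|L|$ is dominated by a Poisson variable.

The Poincaré inequality (Last & Penrose, 2017, Theorem 18.7) states that a square-integrable function $F$ of a Poisson process with intensity $\nu$ satisfies

$$\operatorname{Var}F\le\int\mathbb E[(\Delta_xF)^2]\,\nu(dx),$$

where $\Delta_xF$ is the change in $F$ caused by inserting the point $x$.

Insert one recipient or one resource. By Lemma 1, the original and modified lists are nested afterwards and differ by at most one recipient. Let $b_t$ be this recipient $t$ units of time after the insertion. For an insertion at time $-t$,

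$$\sum_j\mu_j(\Delta F_j)^2=\psi(b_t)^2\rho(b_t)\le q'(b_t)/M,$$

where all terms are zero if the lists agree.

Given the past, the current extra recipient abandons at rate $q'(b_t)$. This happens at most once, because the lists then agree forever. Hence $\int_0^\infty\mathbb E[q'(b_t)]\,dt\le1$. By stationarity the law of $b_t$ does not depend on the insertion time, and the total arrival intensity is at most $2$. It follows that

$$\sum_j\mu_j\operatorname{Var}F_j\le 2/M .$$

Since $F_j=0$ with probability at least $p$, we have $p(\mathbb EF_j)^2\le\operatorname{Var}F_j$. The Cauchy–Schwarz inequality gives

$$\mathbb E\sum_{a\in L}q'(a)\mathbf 1\{a\in\mathcal H\}=\sum_j\mu_j\mathbb EF_j\le\sqrt{2/(pM)}.\tag{2}$$

A recipient who spends time $W$ on the list is late only if her clock has a point in $(0,W)\times(q'(a),q(a)]$. Points at these heights are independent of $L(q',\sigma)$, so the conditional probability is at most $q'(a)W$. By Little's law, the expected sum of $q'(a)W$ over arrivals in $\mathcal H$ per unit time is the left side of (2). □

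**Lemma 3** (Trading Patience for Supply). *If $q'\le q$ and $0<h\le\sigma$, then*

$$\sum_j\mu_j\,\mathbb P\big(Y_j(q',\sigma)>Y_j(q,\sigma-h)\big)\le\frac{\beta(q,q',\sigma)}h .$$

*Proof.* Write $L'=L(q',\sigma)$. Call a resource *ordinary* if its mark is at most $\sigma-h$, and *special* if its mark lies in $(\sigma-h,\sigma]$.

Define an auxiliary steady-state list $\tilde L$ with patience $\tau_q$. Ordinary resources act on it as usual. A special resource removes from $\tilde L$ the recipient it serves in $L'$ if she is there, and otherwise leaves $\tilde L$ unchanged. Checking each event as in Lemma 1, starting from a time when all the lists are empty, gives

$$\tilde L\subseteq L'\qquad\text{and}\qquad\tilde L\subseteq L(q,\sigma-h).$$

Give each member of $L'\setminus\tilde L$ a token. A recipient can enter this set in two ways.

1. She abandons $\tilde L$ but stays in $L'$. She receives a new token.
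2. An ordinary resource takes her from $\tilde L$ but takes someone else from $L'$. That other recipient is outside $\tilde L$, so she holds a token, and she passes it on.

A token is destroyed when its holder leaves $L'$ without passing it on.

Suppose a special resource serves a token holder in $L'$. This destroys the token. The token's first holder was served in $L'$, since otherwise the token would have been destroyed when she abandoned. She had already abandoned $\tilde L$, so she is late. Different tokens have different first holders. Special resources therefore serve token holders at rate at most $\beta(q,q',\sigma)$.

If $Y_j(q',\sigma)>Y_j(q,\sigma-h)$, the top recipient for $j$ in $L'$ is outside $\tilde L$ and holds a token. Special resources of type $j$ arrive at rate $h\mu_j$, so PASTA completes the proof. □

**Lemma 4** (Transfer Across Scales). *Let $q_0\ge q_1\ge\dots\ge q_\ell$ and $0<h\le\sigma$. Suppose that*

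$$\beta(q_k,q_{k+1},\sigma')\le b\,2^{-k/4}\qquad\forall k<\ell,\ \sigma'\in[\sigma-h,\sigma].$$

*Let $P_\ell$ be the set of recipients who are served in $L(q_0,\sigma-h)$ and satisfy $D(q_\ell,\sigma)\le D(q_0,\sigma-h)$. Every member of $P_\ell$ is served in $L(q_\ell,\sigma)$ after waiting less than $\tau_{q_0}$, and $P_\ell$ has rate at least*

$$m(q_\ell,\sigma)-h-Cb/h .$$

*Proof.* The first claim holds because a member of $P_\ell$ leaves $L(q_\ell,\sigma)$ after waiting less than $\tau_{q_0}\le\tau_{q_\ell}$.

Put $\theta=2^{-1/8}$ and $h_k=h(1-\theta)\theta^k$. Let $\sigma_\ell=\sigma$ and $\sigma_k=\sigma_{k+1}-h_k$, so that $\sigma_0\ge\sigma-h$. Apply Lemma 3 to compare $(q_{k+1},\sigma_{k+1})$ with $(q_k,\sigma_k)$ for each $k$. A union bound and Lemma 1 give

$$\sum_j\mu_j\,\mathbb P\big(Y_j(q_\ell,\sigma)>Y_j(q_0,\sigma-h)\big)\le\sum_{k\ge0}\frac{b\,\theta^{2k}}{h_k}\le\frac{Cb}h.$$

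Suppose a type $j$ resource serves $a$ in $L(q_0,\sigma-h)$ at a time when $Y_j(q_\ell,\sigma)\le Y_j(q_0,\sigma-h)=s_j(a)$. Then either $a$ has already left $L(q_\ell,\sigma)$, or she is its top recipient and is served now. In both cases $a\in P_\ell$. By PASTA, $P_\ell$ has rate at least $m(q_0,\sigma-h)-Cb/h$.

A resource with mark at most $\sigma-h$ that is allocated in $L(q_0,\sigma)$ is also allocated in the larger list $L(q_0,\sigma-h)$. Hence $m(q_0,\sigma-h)\ge m(q_0,\sigma)-h$.

Finally, a recipient served in $L(q_{k+1},\sigma)$ but not in $L(q_k,\sigma)$ is late, by Lemma 1. Summing over $k$ gives $m(q_0,\sigma)\ge m(q_\ell,\sigma)-Cb$. Since $h\le1$, the result follows. □

For $p\in(0,1)$, the *$p$-thresholds* of a list are $c_j=\inf\{c\in\mathbb R:\mathbb P(Y_j\le c)\ge p\}$, which lie in $[-\infty,\infty)$. By Assumption 1, $Y_j$ has no atom in $\mathbb R$. Therefore

$$\mathbb P(Y_j\le c_j)\ge p,\qquad\mathbb P(-\infty<Y_j\le c_j)\le p.\tag{3}$$

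By PASTA, the matches of this list in which the recipient's score is at most the threshold have total rate at most $p$.

## B. The Large-Market Limit

This appendix proves Theorem 1. The case $\sigma=0$ is trivial, with $c_j^*=\infty$, so let $\sigma>0$. Put $\delta=(J/n)^{1/4}$.

**Lemma 5.** *For all $n\ge1$ and all $\sigma$, $\ \beta(1/n,1/(2n),\sigma)\le3\delta$.*

*Proof.* We may assume $\delta<1$. Apply Lemma 2 with $p=\delta$, $M=\delta^{-3}$ and the $p$-thresholds of $L(1/(2n),\sigma)$. The late recipients in $\mathcal H$ have rate at most $\sqrt2\,\delta$.

If a type $j$ resource serves $a\notin\mathcal H$, then either $s_j(a)\le c_j$ or $\mu_j\le\rho(a)<M/(2n)$. Matches of the first kind have rate at most $\delta$, by (3). Those of the second kind have rate at most $JM/(2n)=\delta/2$. □

*Proof of Theorem 1(a).* Consider a market of size at least $n$, with departure times $D$. By Assumption 2, we may couple its patience times to be at least $\tau_{1/n}$. Its list is empty at arbitrarily early times $-T$, and is afterwards contained in the corresponding $T$-list. Lemma 1 gives

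$$D(1/n,\sigma)\le D\le D_\infty.\tag{4}$$

Conversely, fix $T$ and $t$. Since $\tau_{1/n}\to\infty$, for large $n$ nobody arriving in $[-T,t]$ abandons by time $t$. Then $L(1/n,\sigma)$ contains the $T$-list up to time $t$. Hence $D(1/n,\sigma)\uparrow D_\infty$, and each limit pair is matched in all sufficiently large standard markets.

Let $m^*=\sup_n m(1/n,\sigma)$, and let $m_\infty$ be the match rate of the limit. We have just shown that $m_\infty\le m^*$.

Apply Lemma 4 with $q_k=2^{-k}/n$. Lemma 5 allows $b=3\delta$. The sets $P_\ell$ decrease as $\ell\to\infty$ to

$$P=\{a\text{ served in }L(1/n,\sigma-h):\ D_\infty(a)\le D(1/n,\sigma-h)\}.$$

Thus $P$ has rate at least $m^*-h-C\delta/h$, and all its members are served in the limit. Letting $n\to\infty$ and then $h\to0$ proves that $m_\infty=m^*$. Consequently, for all $n\ge1$ and $0<h\le\sigma$,

$$\text{the recipients served in the limit but not in }P\text{ have rate at most }h+C\delta/h.\tag{5}$$

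A resource allocated in any market is allocated in some $T$-list. A resource allocated in a $T$-list is allocated in all large standard markets. The resources with this last property have rate $m^*=m_\infty$ and include those allocated in the limit, so almost surely they are exactly those allocated in the limit.

It follows that $d(\sigma)$ is the rate of limit pairs that are absent from the market. By (4), a limit pair present in $L(1/n,\sigma)$ is present in the market, so $d(\sigma)\le d_n(\sigma)$. Dominated convergence gives $d_n(\sigma)\to0$. □

*Proof of Theorem 1(b).* Let $Y_j^\infty(t)$ be the increasing limit, as $T\to\infty$, of the top score for $j$ in the $T$-list just before time $t$. This process is stationary. Let $c_j^*$ be the essential infimum of $Y_j^\infty(0)$.

If the limit pairs $a$ with a type $j$ resource at time $t$, then $s_j(a)=Y_j^\infty(t)$. Almost surely this is at least $c_j^*$, by PASTA, and different from $c_j^*$, by Assumption 1.

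Conversely, for each rational $c>c_j^*$, the type $j$ resources that see $Y_j^\infty<c$ have positive rate. The Poisson input is ergodic, so such resources arrive at arbitrarily late times. If $a$ is never served in the limit, then $Y_j^\infty(t)\ge s_j(a)$ at all times after her arrival. Hence $s_j(a)\le c_j^*$ for every $j$. □

*Proof of Theorem 1(c).* Members of $P$ wait less than $\tau_{1/n}$ in the limit. Taking $h=\sqrt\delta$ in (5) shows that the recipients served in the limit after waiting at least $\tau_{1/n}$ have rate at most $C\sqrt\delta$. If $\sqrt\delta>\sigma$, this bound holds because the total match rate is at most $\sigma$.

By (4), this class contains everyone who is served in the limit but abandons the market. The market's match rate is at most $m_\infty$, so the recipients served only in the market have no greater rate. Thus $u(\sigma)\le C\sqrt\delta=C(J/n)^{1/8}$.

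For the waiting time, take $n=t$. The limit is independent of the clocks, and $\tau_{1/t}\le t$ with probability $1-e^{-1}$. The recipients served after waiting more than $t$ therefore have rate at most $C(J/t)^{1/8}/(1-e^{-1})$. □

## C. Uniform Discrepancy Bound

We first show that a market of fixed size is insensitive to small changes in supply at most supply levels.

**Lemma 6** (Stability in Supply). *Let $n\ge1$, $g\in(0,1)$ and $h=g^7$. Let $\gamma(\sigma)$ be the rate of recipients who are served in $L(1/n,\sigma)$ and satisfy $D(1/n,\sigma)<D(1/n,\sigma-h)$. Then*

$$\int_g^1\gamma(\sigma)\,d\sigma\le Cg\ln(en).$$

*Proof.* Let $c_j(\sigma)$ be the $g$-thresholds of $L(1/n,\sigma)$, and put

$$\rho_\sigma(a)=\sum_j\mu_j\mathbf 1\{s_j(a)>c_j(\sigma)\},\qquad\bar\rho_\sigma=\max(\rho_\sigma,1/n).$$

By Lemma 1 the thresholds are nonincreasing in $\sigma$. Hence $\bar\rho_\sigma(a)\in[1/n,1]$ is nondecreasing in $\sigma$.

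Call a potential resource of type $j$ a *candidate* for $a$ if, for some $\sigma$, we have $s_j(a)>c_j(\sigma)$ and the resource arrives within time $2g^{-6}/\bar\rho_\sigma(a)$ after $a$. This definition does not refer to a particular supply level. We show that a recipient has few candidates and is usually served by one of them.

*Step 1: there are few candidates.* The sets $\{j:s_j(a)>c_j(\sigma)\}$ are nested. Number the types so that each of these sets is an initial segment. Whenever $j$ belongs to the set, $\rho_\sigma(a)\ge\mu_1+\dots+\mu_j$. The expected number of candidates for $a$ is therefore at most

$$2g^{-6}\sum_j\frac{\mu_j}{\max(1/n,\ \mu_1+\dots+\mu_j)}\le2g^{-6}\int_0^1\frac{dx}{\max(1/n,x)}=2g^{-6}\ln(en).\tag{6}$$

*Step 2: waits are short.* Fix $\sigma\ge g$ and define

$$q_k=\max\big(1/n,\ 2^{-k}g^5\rho_{\sigma-g}\big).$$

Then $q_{k+1}\le q_k\le2q_{k+1}$, and $q_\ell\equiv1/n$ for large $\ell$.

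For $\sigma'\in[\sigma-g,\sigma]$ we have $L(q_{k+1},\sigma')\subseteq L(1/n,\sigma-g)$. The thresholds $c_j(\sigma-g)$ therefore satisfy the hypothesis of Lemma 2 with $p=g$. A late recipient must have $q_{k+1}(a)<q_k(a)$, in which case

$$\rho_{\sigma-g}(a)=2^kg^{-5}q_k(a)\ge2^kg^{-5}q_{k+1}(a).$$

Lemma 2 with $M=2^kg^{-5}$ thus covers every late recipient, and gives

$$\beta(q_k,q_{k+1},\sigma')\le\sqrt2\,g^2\,2^{-k/2}.$$

Apply Lemma 4 with $b=\sqrt2\,g^2$ and supply reduction $g$. Apart from a rate $Cg$, the recipients served in $L(1/n,\sigma)$ wait less than $\tau_{q_0}$. Since $q_0\ge g^5\bar\rho_{\sigma-g}$,

$$\mathbb P\big(\tau_{q_0}>g^{-6}/\bar\rho_{\sigma-g}(a)\mid a\big)\le e^{-1/g}\le g.$$

So, apart from a rate $Cg$, they wait at most $g^{-6}/\bar\rho_{\sigma-g}(a)$.

*Step 3: most matches use a candidate.* Suppose a type $j$ resource serves $a$ in $L(1/n,\sigma)$. It is a candidate for $a$ unless one of the following holds:

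1. her wait exceeds $g^{-6}/\bar\rho_{\sigma-g}(a)$;
2. $s_j(a)\le c_j(\sigma)$;
3. $\bar\rho_\sigma(a)>2\bar\rho_{\sigma-g}(a)$.

The first case has rate at most $Cg$ by Step 2, and the second has rate at most $g$ by (3). For each $a$, the third case occurs on a set of $\sigma\in[g,1]$ of measure at most

$$\int_g^1\big(\log_2\bar\rho_\sigma(a)-\log_2\bar\rho_{\sigma-g}(a)\big)\,d\sigma\le g\log_2n .$$

Matches that do not use a candidate thus contribute at most $Cg\ln(en)$ to $\int_g^1\gamma$.

*Step 4: each candidate contributes little.* Fix a realization, a recipient, and a candidate arriving at time $t$. Her departure time $D(1/n,\sigma)$ is nonincreasing in $\sigma$. The set of $\sigma$ for which

$$D(1/n,\sigma)=t<D(1/n,\sigma-h)$$

therefore has measure at most $h$. By Fubini's theorem and (6), matches that use a candidate contribute at most $2hg^{-6}\ln(en)=2g\ln(en)$. □

*Proof of Theorem 2.* We may assume $J<n$, since $d_n\le1$. Put $g=\delta^{1/8}=(J/n)^{1/32}$ and $h=g^7$, so that $\delta/h=g$.

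Let $\sigma\ge g$, and consider a limit pair that is absent from $L(1/n,\sigma)$. If its recipient belongs to $P$, then by (4),

$$D(1/n,\sigma)<D_\infty\le D(1/n,\sigma-h).$$

The last of these times precedes the expiry of her patience. She is therefore served in $L(1/n,\sigma)$ and counted in $\gamma(\sigma)$. By (5),

$$d_n(\sigma)\le h+C\delta/h+\gamma(\sigma)\le Cg+\gamma(\sigma).$$

Integrate this over $[g,1]$ using Lemma 6, and use $d_n\le1$ on $[0,g]$. □

## D. The Local-First Market

This appendix proves Theorem 3. Rescale time so that recipients and resources each arrive at rate $1$ in every region. Each waiting recipient then abandons at rate $\kappa=J/n$.

The queue lengths $Q_1,\dots,Q_J$ form a Markov chain. Their steady-state sum is dominated by a Poisson variable of mean $n$, so every polynomially bounded function of the chain has zero expected drift. Define

$$S_k=\sum_{i\le k}Q_i,\qquad U_k=\sum_{i>k}\mathbf 1\{Q_i=0\}+\kappa S_k .$$

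Suppose $S_k>0$. Every resource from regions $1,\dots,k$ then serves one of these regions. A resource from a region $i>k$ does so exactly when $Q_i=0$. Hence $S_k$ increases at rate $k$ and, when positive, decreases at rate $k+U_k$.

*Proof that the limit is local.* Balancing the crossings between levels $x$ and $x+1$ gives

$$k\,\mathbb P(S_k=x)=\mathbb E\big[(k+U_k)\mathbf 1\{S_k=x+1\}\big].$$

In particular, $\mathbb P(S_k=x)$ is nonincreasing in $x$. Summing over $x$, first as written and then with weights $x+1$, gives

$$k\,\mathbb P(S_k=0)\le\mathbb EU_k,\qquad\mathbb E[U_kS_k]=k.\tag{7}$$

The second identity implies $\kappa\mathbb ES_k^2\le k$, so $\kappa\mathbb ES_k\le\sqrt{\kappa k}$. Applied at $k-1$, with $S_0=0$, it also implies $\mathbb E[S_{k-1}\mathbf 1\{Q_k=0\}]\le k-1$.

Fix $J$ and let $n\to\infty$. We show by downward induction on $k$ that $\mathbb P(Q_k=0)\to0$. Suppose this holds for all indices above $k$. Then $\mathbb EU_k\to0$, so $\mathbb P(S_k=0)\to0$ by (7). For any integer $x\ge1$, separating the cases $S_k\le x$ and $S_k>x$ gives

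$$\mathbb P(Q_k=0)\le(x+1)\,\mathbb P(S_k=0)+\frac{k-1}x .$$

Letting $n\to\infty$ and then $x\to\infty$ completes the induction.

By PASTA, the local fraction is $J^{-1}\sum_i\mathbb P(Q_i>0)$, which therefore tends to $1$. By Theorem 1(a), the limit allocates every resource locally. □

*Proof of the finite-market bound.* Put $B=\lceil4\sqrt J\rceil$, $v_k=\mathbb ES_k$ and $\phi(x)=\max(x,0)^3$. We claim that

$$v_k-B\le\tfrac23\,(v_{k+B}-B)\qquad\text{for }1\le k\le J-B.\tag{8}$$

Fix such a $k$, and write $S=S_k$ and $U=U_k$. Zero expected drift of $\phi(S)$ gives

$$\Gamma:=\mathbb E\big[U\,(\phi(S)-\phi(S-1))\big]=k\,\mathbb E\big[\phi(S+1)-2\phi(S)+\phi(S-1)\big]\le J(6v_k+1).$$

Since $\phi(x)-\phi(x-1)\ge x^2$ for integers $x\ge0$, we also have

$$\sum_{i>k}\mathbb E\big[S^2\mathbf 1\{Q_i=0\}\big]\le\Gamma.\tag{9}$$

For $k<i\le k+B$, let $V=S-BQ_i$ and consider the drift of $\phi(V)$. No transition changes both $S$ and $Q_i$, so we bound their contributions separately.

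- Transitions of $S$ contribute at least $-U(\phi(S)-\phi(S-1))$, because $\phi$ is convex and nondecreasing and $V\le S$.
- If $Q_i>0$, it increases at rate $1$ and decreases at rate at least $1$. These transitions contribute at least
$$\phi(V-B)-2\phi(V)+\phi(V+B)\ge6B^2\max(V,0)\ge3B^2V.$$
- If $Q_i=0$, then $V=S$, and transitions of $Q_i$ contribute
$$\phi(S-B)-\phi(S)\ge3B^2V-3BS^2-B^3.$$

The expected drift is zero, so

$$3B^2\,\mathbb E[S-BQ_i]\le\Gamma+3B\,\mathbb E\big[S^2\mathbf 1\{Q_i=0\}\big]+B^3 .$$

Average over the $B$ values of $i$ and use (9):

$$3B^2(2v_k-v_{k+B})\le4\Gamma+B^3\le24Jv_k+4J+B^3.$$

As $B^2\ge16J$, this gives $2v_k-v_{k+B}\le v_k/2+B/2$, which is (8).

Let $\ell=\lceil\log_{3/2}n\rceil$. If $\ell B<J$, then iterating (8) from $v_J\le n$ gives $v_{J-\ell B}\le B+1$. Hence

$$\sum_i\mathbb P(Q_i>0)\le v_{J-\ell B}+\ell B\le(\ell+2)B .$$

The same bound is trivial if $\ell B\ge J$. Finally, $\ell+2\le3\ln(en)$ and $B\le5\sqrt J$. Dividing by $J$ proves the bound. □

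## E. Sampling and Optimization

This appendix proves Theorem 4.

*Proof.* We first bound the bias. Fix $\mathbf w$ and $\sigma$, and compare the simulated list with the steady-state list $L(1/n_0,\sigma)$. At time $-T$ the latter has at most $n_0$ extra recipients in expectation. By Lemma 1 their number never increases, and each of them abandons at rate $1/n_0$. The lists therefore differ at time $0$ with probability at most $n_0e^{-T/n_0}=\varepsilon/4$.

By PASTA, $\mathbb EX(\mathbf w)$ is thus within $\varepsilon/4$ of the reward rate of the standard market of size $n_0$. By (1), that market and every market of size at least $n_0$ have reward rates within $\varepsilon/8$ of the limit's. Hence

$$|\mathbb EX(\mathbf w)-R(\mathbf w)|\le\varepsilon/2.$$

For rewards that depend only on the recipient, Theorem 1(c) gives the same conclusion at every $\sigma$ with $n_0=CJ/\varepsilon^8$.

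We next bound the sampling error. The outcomes of all $N$ histories depend on $\mathbf w$ only through the signs of the linear forms $\mathbf w^\intercal(\mathbf f_j(a)-\mathbf f_j(b))$, where $a$ and $b$ belong to the same history. The number $H$ of these forms satisfies $\mathbb EH\le NJT^2/2$. They have at most $(2H+1)^K$ sign patterns. This follows by induction, since a new hyperplane adds at most two patterns for each pattern realized within it.

We use a standard consequence of symmetrization and the bounded differences inequality (Boucheron, Bousquet, & Lugosi, 2005, Section 3). Suppose that $N$ independent copies of a $[0,1]$-valued process indexed by $\mathbf w$ jointly take at most $\mathcal N$ values as $\mathbf w$ varies, where $\mathcal N$ may be random. Then, with probability at least $1-\zeta$, all the empirical means are within

$$2\,\mathbb E\sqrt{\frac{2\ln(2\mathcal N)}N}+\sqrt{\frac{\ln(1/\zeta)}{2N}}$$

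of their expectations. With $\mathcal N=(2H+1)^K$, Jensen's inequality bounds the first term by $C\sqrt{K\ln(eNJT)/N}$. Since $\ln T\le C\ln(eJ/(\varepsilon\eta))$, the stated $N$ makes the sum at most $\varepsilon/2$. Together with the bias bound, this proves the uniform estimate, and hence the $2\varepsilon$ guarantee.

To maximize $\hat R$, enumerate the sign patterns by adding one form at a time and testing each extension by linear programming. Then simulate one representative $\mathbf w$ for each pattern. For fixed $K$, the work is polynomial in the size of the histories. Arrival counts are Poisson, so the expected work is polynomial in $N$, $J$, $T$ and the bit length of the data. □

## References

Ajtai, M., Komlós, J., & Szemerédi, E. (1982). Largest random component of a k-cube. *Combinatorica*, *2*(1), 1–7.

Arnosti, N., Niazadeh, R., Nuti, P., & Simon, F. (2026). Dynamic matching with abandonment: Optimal guarantees via static priority policies. *arXiv:2610.12991*.

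Ashlagi, I., Kanoria, Y., & Leshno, J. D. (2017). Unbalanced random matching markets: The stark effect of competition. *Journal of Political Economy*, *125*(1), 69–98.

Atar, R., Kaspi, H., & Shimkin, N. (2014). Fluid limits for many-server systems with reneging under a priority policy. *Mathematics of Operations Research*, *39*(3), 672–696.

Aveklouris, A., DeValve, L., Stock, M., & Ward, A. R. (2025). Matching impatient and heterogeneous demand and supply. *Operations Research*. arXiv:2102.02710.

Azevedo, E. M., & Leshno, J. D. (2016). A supply and demand framework for two-sided matching markets. *Journal of Political Economy*, *124*(5), 1235–1268.

Bertsimas, D., Farias, V. F., & Trichakis, N. (2013). Fairness, efficiency, and flexibility in organ allocation for kidney transplantation. *Operations Research*, *61*(1), 73–87.

Boucheron, S., Bousquet, O., & Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, *9*, 323–375.

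Ding, Y., McCormick, S. T., & Nagarajan, M. (2021). A fluid model for one-sided bipartite matching queues with match-dependent rewards. *Operations Research*, *69*(4), 1256–1281.

Dong, J., & Ibrahim, R. (2021). On the SRPT scheduling discipline in many-server queues with impatient customers. *arXiv:2102.05789*.

Formentin, M., & Swart, J. M. (2016). The limiting shape of a full mailbox. *ALEA*, *13*, 1151–1164.

Gilmour, S., Jaillet, P., & Trichakis, N. (n.d.). *Allocating scarce resources using scoring rules: Modelling and optimization*. Manuscript, Operations Research Center, MIT.

Gupta, R., & Roughgarden, T. (2017). A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, *46*(3), 992–1017.

He, S., Wei, Y., & Xu, J. (2026). Longest-queue policies in dynamic matching with abandonments. *arXiv:2611.01431*.

Last, G., & Penrose, M. (2017). *Lectures on the Poisson process*. Cambridge University Press.

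Liggett, T. M. (1999). *Stochastic interacting systems: Contact, voter and exclusion processes*. Springer.

Loynes, R. M. (1962). The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society*, *58*(3), 497–520.

Moyal, P., & Perry, O. (2017). On the instability of matching queues. *Annals of Applied Probability*, *27*(6), 3385–3434.

Okada, G. (2026). Dynamic pooling and regional participation in deceased-donor organ allocation. *arXiv:2609.18147*.

Perry, O., & Whitt, W. (2013). A fluid limit for an overloaded X model via a stochastic averaging principle. *Mathematics of Operations Research*, *38*(2), 294–349.
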